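# Asymptotically Sharp Dynamic Regret Bounds for Simplicial Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simplicial vector autoregressive models are learned online by tracking the minimizer of a ridge-regularized least-squares cost with forgetting factor $\gamma$. The available dynamic regret bound is proportional to $1+\kappa$ times the path length of this minimizer, where $\kappa$ is the condition number of the cost. First, assuming only a known bound on the signal energy, we give a learner for which $1+\kappa$ is replaced by $1-\gamma$. Second, we bound the regret by an explicit concave function of the minimizer's movement, which saturates at a level set by the Hodge spectrum. Third, we prove lower bounds for the cost without Hodge penalty, in the successive limits of long horizon, long window and vanishing ridge. For general features known one step ahead, the concave function is the exact minimax rate. For autoregressive features on any simplicial complex, its initial slope and saturation level are exact, and it is within a factor below two in between. Finally, no deterministic learner that sees only past costs has a path-length coefficient free of $\kappa$.**

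***Index Terms*—Dynamic regret, Hodge Laplacians, minimax rate, simplicial vector autoregressive model.**

## I. Introduction

Pressures, flows and other network measurements evolve jointly over vertices, edges and triangles. Vector autoregressive (VAR) models describe such data with few parameters when their coefficient matrices are graph filters [2] or simplicial filters [3]. Krishnan, Money, Beferull-Lozano and Isufi [1] introduced the simplicial complex VAR (SC-VAR) model. Following [4], they learn it by taking one gradient step per sample on an exponentially weighted cost. Their main theorem bounds the dynamic regret by

$$R[T]\le (1+\kappa)\,CY\,W[T]. \tag{1}$$

Here $C$ bounds the feature matrices, $Y$ bounds the signal norm, $\kappa$ is the condition number, and $W[T]$ is the path length of the minimizers. The bound deteriorates as the ridge weight decreases. It also leaves open how much regret is unavoidable.

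For general smooth and strongly convex costs, regret bounds are known in terms of the path length [5] and the squared path length [6]. Zhao and Zhang [7] obtain the minimum of these and a function-variation bound, both for repeated gradient steps and for the greedy rule that plays the previous minimizer. Chang and Shahrampour [8] use predicted gradients and Hessians and pay for the prediction errors. Time averaging is also known to help. Squared gradient norms of losses averaged over a window of length $w$ have minimax sum of order $T/w^2$ [9], and tracking errors under exponential weights are bounded in [10]. These bounds depend on gradient or curvature constants, which for least squares with a small ridge reintroduce the conditioning.

The closest technique is the Vovk–Azoury–Warmuth forecaster [11], [12], which uses the current features before the label arrives. Jacobsen and Cutkosky [13] combine it with discounting and clipped guesses of the label; see also [14], [15] for discounted forecasters. Those works measure instantaneous prediction loss against a comparator sequence, which differs from the regret in (1). We borrow the form of their estimator and their log-determinant argument.

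This paper makes four contributions:

1. We replace $1+\kappa$ in (1) by $1-\gamma$, with no eigenvalue or drift assumption. The learner needs to know $Y$, and at every step it is at least as good as the greedy rule.
2. We give a second learner whose bound is concave in the movement of the minimizer. It saturates at a level governed by an effective dimension, which we compute from the Hodge spectrum.
3. We prove asymptotic lower bounds for the cost without Hodge penalty. They match the whole curve for general features known one step ahead, and both of its ends for SC-VAR features on every complex.
4. We determine the worst-case path-length coefficient of the gradient recursion of [1] for small ridge, up to an absolute constant. We also show that deterministic learners restricted to past costs cannot attain the first bound.

Section II states the problem, Section III gives the learners and upper bounds, and Section IV gives the lower bounds. Section V concludes. Proofs are in the appendices.

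## II. Online Learning in the Simplex

### A. SC-VAR Features

Consider a simplicial complex of order at most two, with $N_k$ simplices at level $k$ and incidence matrices satisfying $\mathbf B_1\mathbf B_2=0$. Its Hodge Laplacians [16] are

$$\mathbf L_0=\mathbf B_1\mathbf B_1^\top,\qquad \mathbf L_1=\mathbf L_{1,d}+\mathbf L_{1,u}=\mathbf B_1^\top\mathbf B_1+\mathbf B_2\mathbf B_2^\top,\qquad \mathbf L_2=\mathbf B_2^\top\mathbf B_2 .$$

Fix a filter order $L=L_d+L_u$ with $L_d,L_u\ge1$. The *monomials* of level $k\in\{0,2\}$ are $\mathbf L_k^i$ for $0\le i<L$. Those of level 1 are $\mathbf L_{1,d}^i$ for $0\le i<L_d$ and $\mathbf L_{1,u}^i$ for $0\le i<L_u$.

Fix a level $k$ with $\mathbf L_k\neq0$ and write $x_t=x_t^k$ for its signal. The SC-VAR model of order $P$ predicts $x_t$ by $\mathbf S_t\beta$ [1, (17)]. For each lag $p\le P$, the matrix $\mathbf S_t\in\mathbb R^{N_k\times n}$ has two kinds of columns:

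- **Own-level columns** $\mathbf Mx^k_{t-p}$.
- **Cross-level columns** $\mathbf M\mathbf B_k^\top\mathbf M'x^{k-1}_{t-p}$ and $\mathbf M\mathbf B_{k+1}\mathbf M'x^{k+1}_{t-p}$.

Here $\mathbf M$ ranges over the monomials of level $k$, and $\mathbf M'$ over those of the adjacent level. Thus $n=P(L+2L^2)$ for $k=1$, and $n=P(L+L^2)$ otherwise. All columns depend on past signals only, so $\mathbf S_t$ is known before $x_t$.

### B. Cost and Dynamic Regret

Let $t=1$ be the first instant with $P$ available lags. Let $\gamma\in(0,1)$, $\delta=1-\gamma$ and $\lambda>0$, and let $\mathbf R\succeq0$ be the Hodge penalty matrix of [1]. The cost is

$$c_t(\beta)=\frac\delta2\sum_{s=1}^t\gamma^{t-s}\Big(\|x_s-\mathbf S_s\beta\|^2+\|\mathbf S_s\beta\|_{\mathbf R}^2\Big)+\frac\lambda2\|\beta\|^2,$$

with the ridge normalized as in the update [1, (28)]. Unmarked norms are Euclidean or spectral. Starting from zero, define

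$$\boldsymbol\Phi_t=\gamma\boldsymbol\Phi_{t-1}+\delta\mathbf S_t^\top(\mathbf I+\mathbf R)\mathbf S_t,\qquad r_t=\gamma r_{t-1}+\delta\mathbf S_t^\top x_t,\qquad \mathbf A_t=\boldsymbol\Phi_t+\lambda\mathbf I. \tag{2}$$

The minimizer of $c_t$ is $\beta_t^*=\mathbf A_t^{-1}r_t$, and $\beta_0^*=0$. A *learner* chooses $\hat\beta_t$ from $\mathbf S_t$ and the data before time $t$. Its dynamic regret is

$$R[T]=\sum_{t=1}^T\big[c_t(\hat\beta_t)-c_t(\beta_t^*)\big]=\frac12\sum_{t=1}^T\|\hat\beta_t-\beta_t^*\|_{\mathbf A_t}^2 .$$

With $\Delta_t=\beta_t^*-\beta_{t-1}^*$, we measure movement by

$$W[T]=\sum_{t=1}^T\|\Delta_t\|,\qquad V[T]=\sum_{t=1}^T\|\mathbf S_t\Delta_t\| .$$

The first is the path length of [1]. The second counts only movement that changes the current prediction. If $\|\mathbf S_t\|\le C$ for all $t$, then $V[T]\le CW[T]$.

In (1), $\kappa=(\lambda+\rho_{\max})/(\lambda+\rho_{\min})$, where $\rho_{\min}\mathbf I\preceq\boldsymbol\Phi_t\preceq\rho_{\max}\mathbf I$ for $t\ge1$.

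### C. Effective Dimension

Let $\mathcal E\subseteq\mathbb R^n$ be the span of the rows of all possible feature matrices. It is the direct sum of an own-level part and a cross-level part. Let $d=\dim\mathcal E$, and let $d'$ be the dimension of the cross-level part.

Let $m_g$ and $m_c$ count the distinct positive eigenvalues of $\mathbf L_{1,d}$ and $\mathbf L_{1,u}$, that is, the gradient and curl frequencies. Put $q_g=\min\{L+L_d-1,m_g\}$ and $q_c=\min\{L+L_u-1,m_c\}$.

**Proposition 1 (Effective dimension):** The dimensions are as follows.

| $k$ | $(d-d')/P$ | $d'/P$ |
|---|---|---|
| 0 | $\min\{L,m_g+1\}$ | $q_g$ |
| 1 | $\min\{L_d-1,m_g\}+\min\{L_u-1,m_c\}+\iota_1$ | $q_g+q_c$ |
| 2 | $\min\{L,m_c+\iota_2\}$ | $q_c$ |

Here $\iota_1=0$ if $\mathbf L_1$ is invertible, $m_g<L_d$ and $m_c<L_u$, and $\iota_2=0$ if $\mathbf L_2$ is invertible. Otherwise each equals 1. In particular, $d\le P(4L-3)$ and $d<n$.

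*Proof:* See Appendix A. □

Since $d<n$, the matrix $\boldsymbol\Phi_t$ is always singular. The hypothesis $\rho_{\min}>0$ of [1] therefore fails in this parametrization, and (1) has to be read with $\kappa=1+\rho_{\max}/\lambda$.

## III. Parameter Estimation

We make one assumption.

- ***A1***. A number $Y>0$ is known such that $\|x_t\|\le Y$ for all $t$.

The entrywise bound $|[x_t]_i|^2\le B$ of [1] gives ***A1*** with $Y=\sqrt{BN_k}$.

Before time $t$, the only unknown in $\beta_t^*$ is $x_t$. As in [13], associate with a guess $m$ of $x_t$ the estimate

$$\beta_t(m)=\mathbf A_t^{-1}\big(\gamma r_{t-1}+\delta\mathbf S_t^\top m\big).$$

Then $\beta_t^*=\beta_t(x_t)$ lies in the known ellipsoid $\mathcal K_t=\{\beta_t(m):\|m\|\le Y\}$. With $\mathbf Q_t=\delta\mathbf S_t\mathbf A_t^{-1}\mathbf S_t^\top$, we have

$$c_t(\beta_t(m))-c_t(\beta_t^*)=\frac\delta2\|x_t-m\|_{\mathbf Q_t}^2 . \tag{3}$$

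**Learner I (projection).** Let $\hat\beta_t$ be the projection of $\beta_{t-1}^*$ onto $\mathcal K_t$ in the norm $\|\cdot\|_{\mathbf A_t}$.

**Learner II (projection and shrinkage).** Find the guess that moves the prediction least, and shrink it:

$$z_t\in\arg\min_{\|z\|\le Y}\|\mathbf S_t(\beta_t(z)-\beta_{t-1}^*)\|,\qquad \hat\beta_t=\beta_t(\theta_tz_t).$$

The shrinkage factor starts at $\theta_1=0$ and follows adaptive online gradient descent [17]:

$$h_t=Y^2+\sum_{s=1}^t\|z_s\|_{\mathbf Q_s}^2,\qquad \theta_{t+1}=\operatorname{clip}_{[0,1]}\!\Big(\theta_t+\frac{z_t^\top\mathbf Q_t(x_t-\theta_tz_t)}{h_t}\Big).$$

**Complexity.** Both learners can work in an orthonormal basis of $\mathcal E$. After a thin factorization of $\mathbf S_t$, each projection is a least-squares problem over a ball of dimension at most $d$. Beyond forming the features and updating (2), a step takes $\mathcal O(N_kd^2+d^3)$ operations and a scalar root search. For comparison, forming $\mathbf S_t^\top\mathbf S_t$ directly in the original coordinates takes $\mathcal O(N_kn^2)$ operations.

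### A. Dynamic Regret Analysis

For $D>0$ and $v\ge0$, define

$$F_D(v)=\min_{0\le\theta\le1}\Big\{\theta Yv+\tfrac12(1-\theta)^2Y^2D\Big\}=\begin{cases}Yv-\dfrac{v^2}{2D},&v\le YD,\\[2mm] \tfrac12Y^2D,&v\ge YD.\end{cases} \tag{4}$$

**Theorem 1:** Assume ***A1***. Let the $\mathbf S_t$ be SC-VAR features, or any matrices known one step ahead whose rows lie in a fixed subspace of dimension $d$. The following hold for all $T\ge1$, $\gamma\in(0,1)$, $\lambda>0$ and $\mathbf R\succeq0$.

(i) Learner I satisfies $c_t(\hat\beta_t)\le c_t(\beta_{t-1}^*)$ for every $t$, and

$$R[T]\le(1-\gamma)\,Y\,V[T]\le(1-\gamma)\,CY\,W[T],\qquad C=\max_{t\le T}\|\mathbf S_t\|. \tag{5}$$

(ii) With $D_T=(1-\gamma^d)T+d\log(1+\|\boldsymbol\Phi_T\|/\lambda)$, Learner II satisfies

$$R[T]\le(1-\gamma)\Big[F_{D_T}(V[T])+Y^2\big(\tfrac12+2\log(1+T)\big)\Big]. \tag{6}$$

*Proof:* See Appendix B. □

Bound (5) is smaller than (1) by the factor $(1+\kappa)/(1-\gamma)$. For the value $\gamma=0.98$ used in [1], this is $50(1+\kappa)$. Learner I also inherits every bound proved for the greedy rule, including those of [7].

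Bound (6) remains informative however fast the minimizer moves. For bounded features, it gives $\limsup_T R[T]/T\le\frac12\delta^2Y^2d$.

**Combining the learners.** The loss (3) is exp-concave on $\|m\|\le Y$ with parameter $1/(4\delta Y^2)$, because $\|x_t-m\|_{\mathbf Q_t}^2\le4Y^2$. Exponential weighting of two experts costs at most $\log2$ divided by this parameter [18, Sec. 3.3]. One learner therefore satisfies both (5) and (6) up to an additive $4\delta Y^2\log2$.

**Nonsmooth penalties.** Suppose $c_t$ also contains a convex penalty, such as the group lasso of [4]. Let $\bar c_t$ be $c_t$ with $x_t$ set to zero, and let $\hat\beta_t$ minimize $\bar c_t(\beta)+\delta Y\|\mathbf S_t(\beta-\beta_{t-1}^*)\|$. Since $c_t(\beta)-\bar c_t(\beta)$ equals $-\delta x_t^\top\mathbf S_t\beta$ up to a constant,

$$c_t(\hat\beta_t)-c_t(\beta_t^*)\le\delta Y\big(\|\mathbf S_t\Delta_t\|-\|\mathbf S_t(\hat\beta_t-\beta_{t-1}^*)\|+\|\mathbf S_t(\hat\beta_t-\beta_t^*)\|\big)\le2\delta Y\|\mathbf S_t\Delta_t\|.$$

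Thus (5) extends to this setting with an extra factor of two.

## IV. Limits of Online Estimation

Throughout this section $\mathbf R=0$.

### A. Minimax Regret

We consider two classes of streams.

- **SC-VAR streams.** The signals on a given complex have norm at most $Y$ at every level, and the features are those of Section II-A.
- **Free-feature streams.** The pairs $(\mathbf S_t,x_t)$ are arbitrary, subject to $\mathbf S_t\in\mathbb R^{N_k\times d}$, $\|\mathbf S_t\|\le C$ and $\|x_t\|\le Y$. The matrix $\mathbf S_t$ is revealed before $\hat\beta_t$ is chosen.

For either class and $v>0$, define the minimax rate

$$\mathcal R(v)=\liminf_{\lambda\to0}\ \liminf_{\delta\to0}\ \liminf_{T\to\infty}\ \inf_{\text{learners}}\ \sup_{\text{streams}:\ V[T]\le v\delta T}\frac{\mathbb E R[T]}{\delta^2T}.$$

Learners may be randomized and may know $v$ and $T$.

**Theorem 2:**

(i) For free-feature streams, $\mathcal R(v)=F_d(v)$ for all $d\ge1$, $C>0$ and $v>0$.

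(ii) For SC-VAR streams on any complex with $\mathbf L_k\ne0$,

$$\max\Big\{F_{d'}(v),\ \tfrac12Y\min\{v,Yd\}\Big\}\le\mathcal R(v)\le F_d(v). \tag{7}$$

Consequently $\mathcal R(v)=\frac12Y^2d$ for $v\ge Yd$, and $\mathcal R(v)/v\to Y$ as $v\to0$. For every $v$, we have $F_d(v)\le(2-d'/d)\,\mathcal R(v)$.

(iii) On any such complex, let $\nu=\|\mathbf L_k\|$. There is $C>0$, independent of $\lambda$ and $\delta$, with the following property. Let $c<\sqrt{\nu/(1+\nu)}$, and take $\lambda$ and then $\delta$ sufficiently small. Then no learner guarantees

$$\mathbb ER[T]\le c\,(1-\gamma)\,CY\,W[T]+o(T)$$

uniformly over SC-VAR streams with $\|\mathbf S_t\|\le C$.

*Proof:* See Appendices C and D. □

For edge flows with $m_g,m_c\ge2L-2$, Proposition 1 gives $d=P(4L-3)$ and $d'=P(3L-2)$. In the stated limit, the optimal worst-case regret per sample is then

$$\tfrac12(1-\gamma)^2Y^2P(4L-3)\,(1+o(1)),$$

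and the two sides of (7) differ by a factor below $5/4$ for every $v$.

Since $\nu\ge2$, part (iii) shows that the constant 1 multiplying $(1-\gamma)CYW[T]$ in (5) cannot be lowered below $\sqrt{2/3}$ on any complex. Since $\nu$ can be arbitrarily large, no constant below 1 is valid on all complexes.

### B. Learners Based on Past Costs

The recursion of [1] is

$$\hat\beta_1=0,\qquad\hat\beta_{t+1}=\hat\beta_t-\eta(\mathbf A_t\hat\beta_t-r_t). \tag{8}$$

Call a learner *cost-based* if $\hat\beta_t$ is a deterministic function of $c_1,\dots,c_{t-1}$. This covers (8), the greedy rule and the methods of [5]–[7].

**Proposition 2 (Cost-based learners):**

(i) Under ***A1***, if $\rho_{\min}\ge0$ and $0<\eta\le1/(\lambda+\rho_{\max})$, then (8) satisfies

$$R[T]\le\frac{2Y}{\eta\sqrt{\lambda+\rho_{\min}}}\,W[T].$$

For the vertex model of order $P=1$ on a triangle, there is $C>0$, depending only on $Y$ and the filter orders, such that the following hold whenever $\lambda\le\delta C^2/12$.

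(ii) For each $0<\eta\le1/(\lambda+C^2)$, some SC-VAR stream with $\|\mathbf S_t\|\le C$ and some $T$ give (8) a regret

$$R[T]\ge\frac{Y}{288\,\eta\sqrt\lambda}\,W[T]>0.$$

(iii) If a cost-based learner guarantees $R[T]\le KW[T]$ for all $T$ and all SC-VAR streams with $\|\mathbf S_t\|\le C$, then

$$K\ge(1-\gamma)\,CY\cdot\frac{C}{32\sqrt\lambda}.$$

*Proof:* See Appendix E. □

With the largest step in (i), the coefficient of (8) is $2Y\sqrt{(\lambda+\rho_{\max})\kappa}$. Part (ii) shows that this order is attained. It also shows that the coefficient must grow as $\eta\to0$, so the step-independent constant in (1) cannot hold for arbitrarily small steps.

With $\rho_{\max}=C^2$, the last factor in (iii) is $\sqrt{\kappa-1}/32$. Hence (5) cannot be obtained by a sharper analysis of any cost-based method.

## V. Conclusion

The regressors of an autoregressive model are available one step early, which confines the next minimizer to a known ellipsoid. Projecting onto it removes the condition number from the path-length bound and gains a factor $1-\gamma$. Adding a learned shrinkage attains the asymptotic minimax curve for free features, and both ends of that curve on every simplicial complex.

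The exact SC-VAR curve for $0<v<Yd$ remains open. Our minimax lower bounds also do not determine the constants for fixed $\lambda$ and $\gamma$, for a nonzero Hodge penalty, or under an entrywise signal bound.

## Appendix A

**Proof of Proposition 1.** Signals at different lags and levels vary independently. Hence $\beta\perp\mathcal E$ exactly when the operator that $\beta$ assigns to each lag and input level is zero. It suffices to find the dimension of each space of operators and add.

**Cross-level operators.** We use the standard identities

$$\mathbf B_1\mathbf L_{1,d}=\mathbf L_0\mathbf B_1,\qquad \mathbf B_1\mathbf L_{1,u}=0,\qquad \mathbf L_{1,u}\mathbf B_2=\mathbf B_2\mathbf L_2,\qquad \mathbf L_{1,d}\mathbf B_2=0.$$

They show that the operators from edges to vertices are exactly $f(\mathbf L_0)\mathbf B_1$ with $\deg f\le L+L_d-2$. Such an operator vanishes exactly when $f$ vanishes at the $m_g$ gradient frequencies, so the dimension is $q_g$. Transposition gives the same dimension from vertices to edges. The same argument gives $q_c$ in each direction between edges and triangles.

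**Own-level operators.** For $k\in\{0,2\}$, the dimension is the minimum of $L$ and the number of distinct eigenvalues of $\mathbf L_k$. Note that $\mathbf L_0$ is always singular.

For $k=1$, the positive powers of $\mathbf L_{1,d}$ and $\mathbf L_{1,u}$ act on orthogonal subspaces. They span a space of dimension $\min\{L_d-1,m_g\}+\min\{L_u-1,m_c\}$. A polynomial of degree below $L_d$ can equal 0 at zero and 1 at all gradient frequencies exactly when $m_g<L_d$, and likewise for the curl frequencies. So the identity belongs to this span exactly when $\iota_1=0$.

Adding the dimensions gives $d\le P(4L-3)$. Each cross-level block has $L^2$ coefficients and dimension at most $2L-2<L^2$, so $d<n$. □

## Appendix B

**Proof of Theorem 1(i).** Write $\hat\beta_t=\beta_t(m)$ with $\|m\|\le Y$, and put $e=\beta_t^*-\hat\beta_t$. Since $\beta_t^*\in\mathcal K_t$, the projection satisfies $\langle\beta_{t-1}^*-\hat\beta_t,e\rangle_{\mathbf A_t}\le0$. Using $\mathbf A_te=\delta\mathbf S_t^\top(x_t-m)$, we get

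$$\|e\|_{\mathbf A_t}^2\le\langle e,\Delta_t\rangle_{\mathbf A_t}=\delta(x_t-m)^\top\mathbf S_t\Delta_t\le2\delta Y\|\mathbf S_t\Delta_t\|.$$

Halving and summing gives (5). The first inequality and Cauchy–Schwarz also give $\|e\|_{\mathbf A_t}\le\|\Delta_t\|_{\mathbf A_t}$, which is $c_t(\hat\beta_t)\le c_t(\beta_{t-1}^*)$. □

**Proof of Theorem 1(ii).** Put $\tau_t=\|\mathbf Q_t\|$ and $f_t(\theta)=\frac12\|x_t-\theta z_t\|_{\mathbf Q_t}^2$. By (3), $R[T]=\delta\sum_tf_t(\theta_t)$.

**Bounding $\sum_t\tau_t$.** The $d$-dimensional subspace containing the feature rows is invariant under every $\mathbf A_t$, so we restrict $\mathbf A_t$ to it. By (2),

$$0\prec\gamma\mathbf A_{t-1}\preceq\mathbf A_t-\delta\mathbf S_t^\top\mathbf S_t.$$

Hence $0\preceq\mathbf Q_t\prec\mathbf I$, and

$$\gamma^d\det\mathbf A_{t-1}\le\det\mathbf A_t\,\det(\mathbf I-\mathbf Q_t)\le(1-\tau_t)\det\mathbf A_t.$$

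With $\psi_t=\log(\det\mathbf A_t/\det\mathbf A_{t-1})$, this gives

$$\tau_t\le1-\gamma^de^{-\psi_t}\le1-\gamma^d+\gamma^d\psi_t.$$

The $\psi_t$ sum to $\log\det(\mathbf I+\boldsymbol\Phi_T/\lambda)$, which lies between 0 and $d\log(1+\|\boldsymbol\Phi_T\|/\lambda)$. Thus $\sum_t\tau_t\le D_T$.

**Bounding the loss of a fixed $\theta$.** The point $\mathbf S_t\beta_t(z_t)$ is the Euclidean projection of $\mathbf S_t\beta_{t-1}^*$ onto the convex set $\mathbf S_t\mathcal K_t$, which contains $\mathbf S_t\beta_t^*$. Therefore

$$e_t:=\mathbf Q_t(x_t-z_t)=\mathbf S_t(\beta_t^*-\beta_t(z_t))\quad\text{satisfies}\quad\|e_t\|\le\|\mathbf S_t\Delta_t\|.$$

For $\theta\in[0,1]$, write $x_t-\theta z_t=\theta(x_t-z_t)+(1-\theta)x_t$. Then

$$\begin{aligned}f_t(\theta)&=\tfrac12\theta^2(x_t-z_t)^\top e_t+\theta(1-\theta)x_t^\top e_t+\tfrac12(1-\theta)^2\|x_t\|_{\mathbf Q_t}^2\\&\le\theta Y\|\mathbf S_t\Delta_t\|+\tfrac12(1-\theta)^2Y^2\tau_t.\end{aligned}$$

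By (4), $\min_\theta\sum_tf_t(\theta)\le F_{D_T}(V[T])$.

**Bounding the cost of learning $\theta$.** We follow [17]. The quadratic $f_t$ has second derivative $h_t-h_{t-1}\le Y^2$. Cauchy–Schwarz gives $f_t'(\theta_t)^2\le4Y^2(h_t-h_{t-1})$. Since clipping is nonexpansive, for every $\theta\in[0,1]$,

$$f_t'(\theta_t)(\theta_t-\theta)\le\frac{h_t}2\big[(\theta_t-\theta)^2-(\theta_{t+1}-\theta)^2\big]+\frac{f_t'(\theta_t)^2}{2h_t}.$$

Subtracting $\frac12(h_t-h_{t-1})(\theta_t-\theta)^2$ from both sides gives

$$f_t(\theta_t)-f_t(\theta)\le\frac{h_{t-1}}2(\theta_t-\theta)^2-\frac{h_t}2(\theta_{t+1}-\theta)^2+2Y^2\,\frac{h_t-h_{t-1}}{h_t}.$$

The sum over $t$ is at most $h_0/2+2Y^2\log(h_T/h_0)$. Since $h_0=Y^2$ and $h_T\le(1+T)Y^2$, this proves (6). □

## Appendix C

**Lower bounds from stationary streams.** A *template* is a stationary random stream in the class under study. Let $\mathcal F_{t-1}$ be generated by $\mathbf S_t$, the earlier data, and any time-invariant random labels used to build the stream. Dropping the time index, put

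$$\boldsymbol\Sigma=\mathbb E\,\mathbf S^\top\mathbf S,\qquad\bar\beta=\boldsymbol\Sigma^\dagger\mathbb E\,\mathbf S^\top x,\qquad g=\boldsymbol\Sigma^\dagger\mathbf S^\top(x-\mathbf S\bar\beta),\qquad\xi=x_t-\mathbb E[x_t\mid\mathcal F_{t-1}],$$

$$\bar v=\mathbb E\|\mathbf Sg\|,\qquad\bar w=\mathbb E\|g\|,\qquad\bar R=\tfrac12\mathbb E\,\xi^\top\mathbf S\boldsymbol\Sigma^\dagger\mathbf S^\top\xi.$$

**Lemma 1:** If $\bar v>0$, then $\mathcal R(v)\ge\bar R\min\{1,v/\bar v\}$. Moreover, there are concatenations of template segments for which, in the iterated limit defining $\mathcal R$,

$$\frac{\mathbb EW[T]}{\delta T}\to\bar w,\qquad\liminf\ \inf_{\text{learners}}\frac{\mathbb ER[T]}{\delta^2T}\ge\bar R.$$

*Proof:* Fix $\lambda$. Constants in $\mathcal O(\cdot)$ may depend on $\lambda$, the class and the template, but not on $\delta$, $t$, $T$ or the learner. Set

$$\bar{\mathbf A}=\boldsymbol\Sigma+\lambda\mathbf I,\qquad\bar\beta^\lambda=\bar{\mathbf A}^{-1}\mathbb E\,\mathbf S^\top x,\qquad g_t^\lambda=\bar{\mathbf A}^{-1}\big(\mathbf S_t^\top(x_t-\mathbf S_t\bar\beta^\lambda)-\lambda\bar\beta^\lambda\big).$$

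Define $\bar v^\lambda,\bar w^\lambda,\bar R^\lambda$ with $g^\lambda$ and $\bar{\mathbf A}^{-1}$ in place of $g$ and $\boldsymbol\Sigma^\dagger$. The rows of $\mathbf S$ lie almost surely in the range of $\boldsymbol\Sigma$, so these quantities tend to $\bar v,\bar w,\bar R$ as $\lambda\to0$.

**The stream.** Start from zero initial lags, and concatenate segments of length $\ell=\lceil\delta^{-1/3}\rceil$ from independent copies of the template. Call $t$ *regular* if it is not among the first $P$ instants of its segment. At regular times, $(\mathbf S_t,x_t)$ agrees with the current copy.

The irregular times have total weight at most $P\delta/(1-\gamma^\ell)\le P(\delta+1/\ell)$ in (2). The summands in (2) are bounded, and are independent at time distance $\ell+P$ or more. Their weighted sums thus have variance $\mathcal O(\delta\ell)$. It follows that

$$\epsilon_t:=\|\mathbf A_t-\bar{\mathbf A}\|+\|r_t-\bar{\mathbf A}\bar\beta^\lambda\|\quad\text{satisfies}\quad\mathbb E\epsilon_t=\mathcal O(\gamma^t+\delta^{1/3}).$$

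**Its movement.** From (2) and $\mathbf A_t\succeq\lambda\mathbf I$,

$$\Delta_t/\delta=\mathbf A_t^{-1}\big(\mathbf S_t^\top(x_t-\mathbf S_t\beta_{t-1}^*)-\lambda\beta_{t-1}^*\big)=g_t^\lambda+\mathcal O(\epsilon_t+\epsilon_{t-1}).$$

The $g_t^\lambda$ are bounded and have finite-range dependence. Hence

$$\limsup_{T\to\infty}\ \mathbb E\Big|\frac{V[T]}{\delta T}-\bar v^\lambda\Big|=\mathcal O(\delta^{1/3}), \tag{9}$$

and the same holds for $W[T]$ and $\bar w^\lambda$.

**Its regret.** Projecting an estimate onto $\mathcal K_t$ in the $\mathbf A_t$-norm cannot increase regret. We may thus assume $\hat\beta_t=\beta_t(m_t)$ with $\|m_t\|\le Y$. By (3), each regret term is then $\mathcal O(\delta^2)$ on every realization.

At a regular time, condition on the earlier segments, the learner's randomness, and $\mathcal F_{t-1}$ of the current copy. This fixes $m_t$ and $\mathbf Q_t$, and the conditional expectation of (3) is smallest when $m_t$ is the conditional mean of $x_t$. The expected regret term is therefore at least

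$$\tfrac12\delta^2\,\mathbb E\,\xi_t^\top\mathbf S_t\mathbf A_t^{-1}\mathbf S_t^\top\xi_t\ge\delta^2\big(\bar R^\lambda-\mathcal O(\mathbb E\epsilon_t)\big).$$

Summing over regular times proves the second claim.

**Meeting the budget.** Fix $0<\zeta<\min\{1,v/\bar v\}$, and take $\lambda$ so small that $\zeta\bar v^\lambda<v$. Run the stream for $\lfloor\zeta T\rfloor$ steps, and set all later data to zero. The features vanish after $P$ more steps, so the tail adds $\mathcal O(1)$ to $V[T]$.

By (9) and Markov's inequality, the event $V[T]>v\delta T$ has probability $\mathcal O(\delta^{1/3})$ for large $T$, with a constant that also depends on $v$ and $\zeta$. This event contributes $\mathcal O(\delta^{1/3})\delta^2T$ to the expected regret. Some realization within the budget thus has expected regret at least $\delta^2T(\zeta\bar R^\lambda-\mathcal O(\delta^{1/3}))$. Take the limits, and let $\zeta$ increase to $\min\{1,v/\bar v\}$. □

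## Appendix D

**Proof of Theorem 2.** The function $F_D(v)$ is nondecreasing in both arguments, and $F_{aD}(av)=aF_D(v)$. Features are uniformly bounded in both classes, and $1-\gamma^d\le\delta d$. Dividing (6) by $\delta^2T$ and letting $T\to\infty$ gives the upper bound $F_d(v)$, for every $\lambda$ and $\delta$.

All our templates have $\mathbf S=us^\top$ and $x=yu$, with $\|u\|=1$ and $y=\pm Y$. With the leverage $\chi=s^\top\boldsymbol\Sigma^\dagger s$, we have $\mathbb E\chi=\operatorname{rank}\boldsymbol\Sigma$ and

$$\bar v=\mathbb E\big[\chi\,|y-s^\top\bar\beta|\big],\qquad\bar w=\mathbb E\big[\|\boldsymbol\Sigma^\dagger s\|\,|y-s^\top\bar\beta|\big],\qquad\bar R=\tfrac12\mathbb E\big[\chi\operatorname{Var}(y_t\mid\mathcal F_{t-1})\big]. \tag{10}$$

We also use the identity

$$F_D(2qYD)=2q(1-q)Y^2D,\qquad0<q\le\tfrac12. \tag{11}$$

**Free features.** Fix $q\in(0,\frac12]$ and a small $\phi>0$. Let $\varepsilon=\mathcal O(\phi)$ be the smaller root of $(1-\phi)\varepsilon(1-\varepsilon)=2q\phi$. Independently at each time, draw a uniformly random standard basis vector $e_j\in\mathbb R^d$, and proceed as follows.

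- With probability $\phi$, set $s=Ce_j$. Then set $y=-Y$ with probability $q$, and $y=Y$ otherwise.
- With probability $1-\phi$, set $s=\varepsilon Ce_j$ and $y=Y$.

The choice of $\varepsilon$ makes $\bar\beta=(Y/C)\mathbf 1$ solve the normal equations. The leverage is $d/(\phi+(1-\phi)\varepsilon^2)$ in the first case and $\mathcal O(\phi)$ in the second. By (10), as $\phi\to0$,

$$\bar v\to2qYd,\qquad\bar R\to2q(1-q)Y^2d.$$

Take $q=\min\{\frac12,v/(2Yd)\}$. Lemma 1 and (11) prove (i).

**Hodge modes.** Choose an orthonormal eigenbasis $u_j$ of $\mathbf L_k$, with eigenvalues $\nu_j$, adapted to the Hodge decomposition $\operatorname{im}\mathbf B_k^\top\oplus\operatorname{im}\mathbf B_{k+1}\oplus\ker\mathbf L_k$. A vector in the first summand has the unit *partner* $u_j'=\mathbf B_ku_j/\sqrt{\nu_j}$ at level $k-1$. A vector in the second has the partner $u_j'=\mathbf B_{k+1}^\top u_j/\sqrt{\nu_j}$ at level $k+1$. Both $u_j$ and $u_j'$ are eigenvectors of all monomials of their levels, and the incidence map sends $u_j'$ to $\sqrt{\nu_j}\,u_j$.

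Put the signal $y_tu_j$ on level $k$, the signal $y_t'u_j'$ on the partner's level, and zero elsewhere. Then

$$\mathbf S_t=u_js_t^\top,\qquad s_t=\sum_{p=1}^P\big(y_{t-p}\,a_{j,p}+y_{t-p}'\,a_{j,p}'\big).$$

The fixed vectors $a_{j,p}$ and $a_{j,p}'$ are supported on the own-level and cross-level coefficients of lag $p$. Harmonic modes have no partner, and $a_{j,p}'=0$ for them.

By Appendix A, a cross-level operator vanishes on the kernel of its incidence map. The partners span the orthogonal complement of that kernel. A vector $\beta$ orthogonal to all $a_{j,p}$ and $a_{j,p}'$ therefore defines only zero operators, so these vectors span $\mathcal E$. For uniformly random $j$, the matrices

$$\boldsymbol\Sigma_o=Y^2\,\mathbb E\sum_pa_{j,p}a_{j,p}^\top,\qquad\boldsymbol\Sigma'=Y^2\,\mathbb E\sum_pa_{j,p}'a_{j,p}'^\top$$

have orthogonal ranges, of dimensions $d-d'$ and $d'$.

**The saturation level.** Draw the label $j$ uniformly, and let all $y_t,y_t'$ be independent and uniform on $\{\pm Y\}$. Then $\boldsymbol\Sigma=\boldsymbol\Sigma_o+\boldsymbol\Sigma'$ has rank $d$, and $\bar\beta=0$. By (10), $\bar v=Yd$ and $\bar R=\frac12Y^2d$. Lemma 1 gives $\mathcal R(v)\ge\frac12Y\min\{v,Yd\}$.

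**The cross-level curve.** Draw $j$ uniformly, and independently draw one of two time-invariant regimes.

- *Calm*, with probability $1-\phi$: set $y_t'=0$ and $y_t=y_{t-P}$.
- *Active*, with probability $\phi$: the $y_t'$ are independent and uniform on $\{\pm Y\}$. Independently, $y_t=-y_{t-P}$ with probability $q$ (a flip), and $y_t=y_{t-P}$ otherwise.

In both regimes, use the stationary law under which $P$ consecutive values of $y$ are independent and uniform on $\{\pm Y\}$. Then

$$\boldsymbol\Sigma=\boldsymbol\Sigma_o+\phi\boldsymbol\Sigma',\qquad\mathbb E[sy]=(1-2q\phi)Y^2\,\mathbb Ea_{j,P}.$$

Let $\beta^\circ$ select one own-level identity monomial at lag $P$. Then $s_t^\top\beta^\circ=y_{t-P}$ and $\boldsymbol\Sigma\beta^\circ=Y^2\mathbb Ea_{j,P}$. Hence $s_t^\top\bar\beta=(1-2q\phi)y_{t-P}$.

The absolute residual is thus $(2-2q\phi)Y$ at a flip and $2q\phi Y$ otherwise. The mean leverage is $d-d'$ in the calm regime and $d-d'+d'/\phi$ in the active regime. Given the regime, the current flip is independent of $s_t$. By (10), as $\phi\to0$,

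$$\bar v\to2qYd',\qquad\bar R\to2q(1-q)Y^2d'.$$

With $q=\min\{\frac12,v/(2Yd')\}$, Lemma 1 and (11) give $\mathcal R(v)\ge F_{d'}(v)$. This proves (7), and with it the claims about the saturation level and the slope.

For the ratio, put $\omega=v/(Yd)$ and $\omega_0=d'/d$. If $\omega\le\omega_0$, then

$$\frac{F_d(v)}{F_{d'}(v)}=\frac{2-\omega}{2-\omega/\omega_0}\le2-\omega_0.$$

If $\omega_0\le\omega\le1$, then $F_d(v)/(Yv/2)=2-\omega\le2-\omega_0$. This completes (ii).

**The Euclidean path length.** Use the last template with $j$ fixed so that $\nu_j=\nu$. The norms $\alpha=\|a_{j,p}\|$ and $\alpha'=\|a_{j,p}'\|$ do not depend on $p$. The entries of $a_{j,p}'$ with $\mathbf M'=\mathbf I$ include $\sqrt\nu$ times those of $a_{j,p}$, so $\alpha'^2\ge\nu\alpha^2$. Every concatenation of segments satisfies

$$\|\mathbf S_t\|\le C:=Y\sqrt{P(\alpha^2+\alpha'^2)}.$$

The cross-level rank is now $P$. As $\phi\to0$, the norm $\|\boldsymbol\Sigma^\dagger s\|$ is $\mathcal O(1)$ in the calm regime and $\sqrt P/(\phi\alpha'Y)+\mathcal O(1)$ in the active regime. By (10), $\bar w\to2q\sqrt P/\alpha'$ and $\bar R\to2q(1-q)Y^2P$. Therefore

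$$\frac{\bar R}{CY\bar w}\to\frac{(1-q)\alpha'}{\sqrt{\alpha^2+\alpha'^2}}\ge(1-q)\sqrt{\frac\nu{1+\nu}}.$$

For small $q$ and $\phi$, the ratio exceeds $c$. Taking expectations in the guarantee of (iii) would then contradict the second claim of Lemma 1. □

## Appendix E

**Proof of Proposition 2(i).** We bound the iterates and then telescope, in the manner of [19]. Put $\mu=\lambda+\rho_{\min}$ and $e_t=\hat\beta_t-\beta_t^*$. Since $c_t\ge0$, we have $\|\beta_t^*\|_{\mathbf A_t}^2\le2c_t(0)\le Y^2$. Since $\eta\mathbf A_t\preceq\mathbf I$,

$$\begin{aligned}\|\hat\beta_{t+1}\|^2&\le\|\hat\beta_t\|^2-2\eta\langle\hat\beta_t,e_t\rangle_{\mathbf A_t}+\eta\|e_t\|_{\mathbf A_t}^2\\&=\|\hat\beta_t\|^2-\eta\|\hat\beta_t\|_{\mathbf A_t}^2+\eta\|\beta_t^*\|_{\mathbf A_t}^2\le(1-\eta\mu)\|\hat\beta_t\|^2+\eta Y^2.\end{aligned}$$

By induction, $\|\hat\beta_t\|\le Y/\sqrt\mu$. The same expansion around $\beta_t^*$ gives $\eta\|e_t\|_{\mathbf A_t}^2\le\|e_t\|^2-\|\hat\beta_{t+1}-\beta_t^*\|^2$. Summing, and using $\hat\beta_1=\beta_0^*=0$,

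$$2\eta R[T]\le2\sum_t\beta_t^{*\top}(\hat\beta_{t+1}-\hat\beta_t)=2\sum_t\Delta_t^\top(\hat\beta_{T+1}-\hat\beta_t)\le\frac{4Y}{\sqrt\mu}W[T].\qquad\square$$

**A stream on the triangle.** Here $\mathbf L_0$ has orthonormal eigenvectors $u_0,u_1$ with eigenvalue 3. Read their indices modulo 2. In the notation of Appendix D, they share the same vectors $a,a'$, whose norms satisfy $\alpha\le\alpha'$. Put $C=Y\alpha'$ and $Z=Y/\sqrt\lambda$.

Take the vertex signal $x_t=Yu_t$ and the edge signal $x_{t-1}^1=(\sqrt\lambda/\alpha')u_t'$. Both have norm at most $Y$. In the orthonormal coordinates $a/\alpha$ and $a'/\alpha'$,

$$\mathbf S_t=[\,Y\alpha\,u_{t-1},\ \sqrt\lambda\,u_t\,].$$

Thus $\|\mathbf S_t\|\le C$, the matrix $\mathbf A_t$ is diagonal, and only the second coordinate of $\beta_t^*$ is nonzero. With $w_t=1-\gamma^t$, the values in that coordinate are

$$A_t=\lambda(1+w_t),\qquad r_t=\lambda w_tZ,\qquad\beta_t^*=\frac{w_t}{1+w_t}Z\ \uparrow\ \frac Z2.$$

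In particular, $0<W[T]\le Z/2$. Below, estimates and minimizers refer to this coordinate.

**Proof of Proposition 2(ii).** The hypotheses give $\eta\lambda\le\delta/12$, and (8) gives $0\le\hat\beta_t\le(t-1)\eta\lambda Z$. Consider the integers $t$ with

$$\frac1\delta\le t\le1+\frac1{6\eta\lambda}.$$

There are at least $1/(12\eta\lambda)$ of them. For each, $w_t\ge\frac12$, $\beta_t^*\ge Z/3$ and $\hat\beta_t\le Z/6$, so the regret term is at least $\lambda Z^2/48$. Taking $T$ to be the last of them gives

$$R[T]\ge\frac{Z^2}{576\,\eta}\ge\frac{Z}{288\,\eta}W[T].\qquad\square$$

**Proof of Proposition 2(iii).** On this stream the total regret is at most $KZ/2$. Since $\mathbf A_t\succeq\lambda\mathbf I$, we get $\hat\beta_t-\beta_t^*\to0$. Choose $T$ with $\hat\beta_T\ge Z/3$.

Modify the stream by setting $x_{T-1}^1=Yu_T'$ and $x_T=0$. The two columns of $\mathbf S_T$ stay orthogonal, and $\|\mathbf S_T\|\le C$. The costs $c_1,\dots,c_{T-1}$ involve edge signals only up to time $T-2$, so $\hat\beta_T$ is unchanged.

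Now $A_T\ge\delta C^2$ and $0\le r_T\le\lambda Z$, whence $0\le\beta_T^*\le Z/12$. The last regret term is at least $\frac12\delta C^2(Z/4)^2$, while $W[T]\le Z$. Therefore $K\ge\delta C^2Z/32$. □
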